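\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\wc}{\omega_{\mathrm{c}}}
\newcommand{\gmod}{g_n^{\mathrm{mod}}}
\newcommand{\gdyn}{g_n^{\mathrm{dyn}}}
\newcommand{\gsta}{g_n^{\mathrm{stat}}}
\newcommand{\bA}{\bar{\mathbf{A}}}
\newcommand{\bZ}{\bar{\boldsymbol{\zeta}}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\artanh}{artanh}

\title{\bf Data accuracy and the least gain from measurement errors:\\
exact exponential rates for integrator chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

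\begin{abstract}
Chen, Bisoffi and De Persis design from noisy data a static polynomial feedback that achieves input-to-state stability with respect to measurement errors.
We determine how far the resulting gain can be lowered, at the level of exponential rates, for a chain of $n$ integrators.
The data are assumed to locate the plant up to a distance $\rho^{n+o(n)}$ with $0<\rho<1/\kappa$, where $\kappa=\ee^{2G/\pi}\approx1.79$ and $G$ is Catalan's constant.
Their sum-of-squares program then has a solution with gain $\kappa^{n+o(n)}$.
We give explicit formulas for two optimal rates.
The first is for smooth finite-dimensional dynamic controllers designed from the data.
The second is for arbitrary causal controllers that are given the model, on the worst plant consistent with the data.
The first rate is below $\kappa$ exactly when $\rho<(\sqrt2-1)/\kappa$, and the second exactly when $\rho<\sqrt2-1$.
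Both exceed one for every such $\rho$, so a subexponential gain requires superexponentially accurate data.
\end{abstract}

\section{Introduction}

Input-to-state stability (ISS) \cite{sontag} with respect to measurement errors bounds the effect of an imperfect sensor on the state of a feedback loop.
The property does not follow from stabilizability \cite{freeman}, and it is the usual starting point of event-triggered control \cite{tabuada}.
Chen, Bisoffi and De Persis \cite{source} showed how to enforce it when the plant is known only through a noisy experiment.
Their sum-of-squares (SOS) program returns a static polynomial feedback and an ISS Lyapunov function valid for every plant consistent with the data.
Actuator and process disturbances are treated in the sequel \cite{journal}.

Two different errors meet in \cite{source}.
Noise in the experiment fixes the size of the set of consistent plants.
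Errors in the online measurements then reach the state with a certain gain, which determines how good a sensor one needs.
The result in \cite{source} is a sufficient condition, and it does not say how small this gain can be.
In particular, it leaves open whether a controller with memory would do better, and how the answer depends on the accuracy of the data.

This work answers these questions for a chain of $n$ integrators as $n$ grows.
We choose this plant because it has no evident source of difficulty: its matrices have unit norm, its eigenvalues are zero and its controllability matrix is a permutation.
Let the set of consistent plants have radius $\rho^{n+o(n)}$ with $0<\rho<1/\kappa\approx0.558$.
The program in \cite{source} has a solution with gain $\kappa^{n+o(n)}$, and there are three regimes.
\begin{itemize}
\item If $\rho\ge\sqrt2-1\approx0.414$, no causal controller has a better rate on the worst consistent plant, even when it is told which plant it faces.
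\item If $(\sqrt2-1)/\kappa\le\rho<\sqrt2-1$, knowledge of the plant gives an exponential improvement, but no smooth dynamic controller designed from the data does.
\item If $\rho<(\sqrt2-1)/\kappa\approx0.231$, a single linear controller of order at most $n$ is exponentially better than every solution of the program.
\end{itemize}
Our contribution is the exact value of both optimal rates throughout this range.
The result has two limitations.
It concerns one family of plants in the Euclidean norm and ignores factors $\ee^{o(n)}$.
Also, for nonsmooth or time-varying controllers designed from the data and $\rho<\sqrt2-1$, we only show that the optimal rate lies between the two that we compute.

The closest lower bounds in data-based control concern stabilization alone.
For certain discrete-time plants, learning to stabilize takes a number of samples exponential in the dimension \cite{tsiamis,zeng}.
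The noise level that an experiment tolerates is studied in \cite{peregudin}, for a feedback that afterwards has access to the exact state.
That nonlinear dynamic feedback can stabilize sets of discrete-time plants beyond the reach of static or linear feedback is shown in \cite{shakouri}.
These results do not address the gain from online measurement errors, and we are not aware of an earlier determination of its dependence on the accuracy of the data.

Several of our tools are classical.
Bounding closed-loop performance by Poisson integrals, and by interpolation and its dual problem, goes back to \cite{freudenberg,zames}.
Hiding a trajectory inside the measurement error is the standard way to obtain lower bounds for differentiators, see \cite{seeber}.
The number $\kappa$ appears in Boyd's bound on factors of polynomials \cite{boyd}.
Its square is the growth rate, found by Kalyabin \cite{kalyabin}, of the best Sobolev extension from a half-line, a problem close to Lemma~\ref{lem:slab} below.
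The step that produces our rates is a reduction to interpolation in a half disc, which a saddle point solves up to polynomial factors.

\emph{Structure.}
Section~\ref{sec:prel} collects the analytic tools and defines the gain.
Section~\ref{sec:problem} describes the data and the classes of controllers.
The main result is stated and proved in Section~\ref{sec:main} and evaluated in Section~\ref{sec:example}.

\section{Preliminaries}\label{sec:prel}

\subsection{Notation}

We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, $j$ for the imaginary unit and $D$ for the time derivative.
For a signal, $\|\cdot\|_\infty$ is the supremum of its norm over time; for a rational function or matrix, it is the supremum over the imaginary axis.
A rational function is stable if it is proper and has no pole in $\re s\ge0$.
The peak gain of a linear system is its induced norm on bounded signals.
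We write $X\lesssim Y$ if $X\le n^cY$ for all large $n$, where $c$ and the threshold on $n$ depend only on quantities that are held fixed as $n$ grows.

Let $G=\sum_{i\ge0}(-1)^i(2i+1)^{-2}$, $\kappa=\ee^{2G/\pi}$, $\wc=\sqrt2-1$, and
\[
\psi(z):=\frac2\pi\sum_{i\ge0}\frac{(-1)^iz^{2i+1}}{(2i+1)^2},\qquad |z|\le1 .
\]
Thus $z\psi'(z)=\frac2\pi\arctan z$ for $|z|<1$, and $\psi(1)=\ln\kappa$.
Our rates are expressed through
\begin{equation}\label{E}
E(\omega):=
\begin{cases}
\psi(a)+\psi(\omega/a)-\psi(\omega a),\quad a=\sqrt{\dfrac{\omega}{1-\omega-\omega^2}}, & 0<\omega<\wc,\\[2mm]
\ln\kappa, & \wc\le\omega<1 .
\end{cases}
\end{equation}

For $n\ge5$, let $m$ be the largest odd integer with $2m\le n-3$, and let $\ell:=n-2m\in\{3,4,5,6\}$.
The $2m$-th roots of unity with positive real part are $\mu_l=\exp\big(j\pi\frac{2l-1-m}{2m}\big)$, $l=1,\dots,m$.
Since $m$ is odd, no $2m$-th root of unity is imaginary.
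Define the monic Hurwitz polynomials
\[
b(s):=\prod_{l=1}^m(1+\mu_ls),\qquad p(s):=b(s)^2,\qquad \chi(s):=(1+s)^\ell p(s).
\]
Here $b$ is the Butterworth polynomial, and $b(s)b(-s)=1-s^{2m}$.
Hence, for real $\nu$,
\begin{equation}\label{axis}
|p(j\nu)|=1+\nu^{2m},\qquad \max(1,|\nu|)^n\le|\chi(j\nu)|\le16\max(1,|\nu|)^n .
\end{equation}

\subsection{Auxiliary results}

We use two known facts.
The first combines the bound on an impulse response by twice the sum of the Hankel singular values with the easy direction of Nehari's theorem; see \cite{zhou} for both.

\begin{fact}\label{fact:hankel}
Let $R$ be a stable, strictly proper, real rational matrix of order at most $N$, with impulse response $h$.
Let $R'$ be a proper rational matrix with no pole in $\re s\le0$.
Then $\|R\|_\infty\le\int_0^\infty\|h(t)\|\,dt\le2N\|R+R'\|_\infty$.
In particular, the peak gain of a stable system of order $N$ is at most $2N+1$ times the norm $\|\cdot\|_\infty$ of its transfer matrix.
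\end{fact}

\begin{fact}[Poisson formula]\label{fact:poisson}
Every Hurwitz polynomial $h$ satisfies $\ln|h(1)|=\frac1\pi\int_\real\frac{\ln|h(j\nu)|}{1+\nu^2}\,d\nu$.
Moreover, $\frac1\pi\int_\real\frac{\ln\max(1,|\nu|)}{1+\nu^2}\,d\nu=\ln\kappa$.
\end{fact}

Lemma~\ref{lem:E} describes $E$, and Lemma~\ref{lem:saddle} identifies it as the growth rate of a contour integral.
Lemma~\ref{lem:slab} serves the lower bounds and Lemma~\ref{lem:bezout} the upper bounds.

\begin{lemma}\label{lem:E}
For $0<\omega<\wc$, the number $a$ in \eqref{E} lies in $(\omega,1)$ and is a critical point of
\[
S(s):=\psi(s)+\psi(\omega/s)-\psi(\omega s).
\]
The function $E$ is continuous and positive, it is strictly increasing on $(0,\wc]$, and $E(\omega)\sim\frac4\pi\sqrt\omega$ as $\omega\to0$.
The map $\omega\mapsto\omega\ee^{-E(\omega)}$ is an increasing bijection from $(0,1)$ onto $(0,1/\kappa)$.
\end{lemma}

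\begin{proof}
We have $a^2>\omega$, and $a<1$ is equivalent to $\omega^2+2\omega<1$, that is, to $\omega<\wc$.
The equation $S'(a)=0$ reads $\arctan a=\arctan(\omega/a)+\arctan(\omega a)$.
By the addition formula this is $a(1-\omega^2)=\omega(a+1/a)$, which is the definition of $a$.
As $\omega\to\wc$ we have $a\to1$, so $E$ is continuous.
As $\omega\to0$ we have $a\sim\sqrt\omega$, which gives the asymptotics.
Since $S'(a)=0$, on $(0,\wc)$ we have
\[
\omega E'(\omega)=\tfrac2\pi\big(\arctan(\omega/a)-\arctan(\omega a)\big)\in(0,\tfrac12).
\]
The remaining claims follow.
\end{proof}

Fix $\omega\in(0,\wc)$ and call the points $\omega\mu_1,\dots,\omega\mu_m$ the \emph{nodes}.
With $C(z):=b(z)/b(-z)$, put
\begin{equation}\label{F}
F(s):=\frac{C(\omega/s)}{C(\omega s)}
=\prod_{l=1}^m\frac{(s+\omega\mu_l)(1-\omega\mu_ls)}{(s-\omega\mu_l)(1+\omega\mu_ls)} .
\end{equation}
The only poles of $F$ in the closed unit disc are simple poles at the nodes.
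On the imaginary axis $|F|=1$, because $|C|=1$ there.
On the unit circle $|F|=1$ as well, because $\omega/s$ and $\omega s$ are conjugate.
Let $\mathbb D_+:=\{s:|s|\le1,\ \re s\ge0\}$.
For $f$ analytic near $\mathbb D_+$, define
\[
L(f):=\frac1{2\pi j}\oint_{\partial\mathbb D_+}f(s)F(s)\,ds .
\]
By the residue theorem, $L(f)$ is a fixed linear combination of the values of $f$ at the nodes.

\begin{lemma}\label{lem:saddle}
For fixed $\omega\in(0,\wc)$, the following hold.
\begin{enumerate}
\item[(a)] $|L(f)|\le\max_{\mathbb D_+}|f|$ and $L(s^{2m}f)=\omega^{2m}L(f)$.
\item[(b)] $|F|+|pF|\lesssim\ee^{nE(\omega)}$ on the circles $|s|=a$ and $|s|=a+2/n$.
\item[(c)] $\ee^{nE(\omega)}\lesssim|L(p)|$.
\end{enumerate}
\end{lemma}

\begin{proof}
The contour has length $2+\pi<2\pi$, we have $|F|=1$ on it, and $s^{2m}=\omega^{2m}$ at the nodes.
This proves (a).

The arguments of the $\mu_l$ are the midpoints of $m$ equal subintervals of $[-\frac\pi2,\frac\pi2]$.
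By the midpoint rule and termwise integration, uniformly on compact subsets of $|z|<1$,
\[
\ln C(z)=\frac m\pi\int_{-\pi/2}^{\pi/2}\ln\frac{1+\ee^{j\theta}z}{1-\ee^{j\theta}z}\,d\theta+O(1/m)=2m\psi(z)+O(1/m).
\]
Since $p(s)=(1-s^{2m})C(s)$, uniformly on compact subsets of $\omega<|s|<1$ we obtain
\begin{equation}\label{asym}
pF=\ee^{2mS}\big(1+O(1/m)\big),\qquad F=\ee^{2m(S-\psi)}\big(1+O(1/m)\big).
\end{equation}
For $0<r<1$, the function $\re\psi(r\ee^{j\theta})$ is even in $\theta$, and
\[
\frac{\partial}{\partial\theta}\re\psi(r\ee^{j\theta})=-\frac1\pi\artanh\frac{2r\sin\theta}{1+r^2}.
\]
For $0<\theta<\pi$ this derivative is negative, and its modulus increases with $r$.
As $\omega a<\omega/a<1$, both $\re(S-\psi)$ and $\re S$ attain their maximum on $|s|=a$ only at $s=a$.
The maxima are $E(\omega)-\psi(a)<E(\omega)$ and $E(\omega)$.
This gives (b) on the first circle.
On the second, the exponents in \eqref{asym} change by $O(1)$.

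For (c), move the contour in $L(p)$ to the circle $|s|=a$, which encloses the same poles.
Since $S'(a)=0$, we have $S(a\ee^{j\theta})=E(\omega)-\frac12\sigma\theta^2+O(\theta^3)$ with
\[
\sigma=\frac2\pi\Big(\frac a{1+a^2}+\frac{\omega/a}{1+(\omega/a)^2}-\frac{\omega a}{1+(\omega a)^2}\Big)>0 .
\]
By \eqref{asym} and Laplace's method, $L(p)\sim a\,\ee^{2mE(\omega)}/\sqrt{4\pi m\sigma}$.
\end{proof}

\begin{lemma}\label{lem:slab}
Let $f\in C^{2m}([0,\infty))$ satisfy $\|f^{(i)}\|_\infty\le M$ for $0\le i\le 2m$.
Then $|(p(D)f)(0)|\le2nM$.
\end{lemma}

\begin{proof}
For $t\le0$, let $h(t):=(b(D)f)(-t)$ and $v(t):=(f-f^{(2m)})(-t)$.
Then $b(D)h=v$ and $|v|\le2M$.
The polynomial $b$ is Hurwitz and $h,\dots,h^{(m-1)}$ are bounded on $(-\infty,0]$, so $h$ is the convolution of $v$ with the impulse response of $1/b$.
Hence $(p(D)f)(0)=(b(-D)h)(0)$ is the output at time zero of the filter $b(-s)/b(s)$ with input $v$.
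This filter has modulus one on the imaginary axis, so its peak gain is at most $2m+1\le n$ by Fact~\ref{fact:hankel}.
\end{proof}

\begin{lemma}\label{lem:bezout}
Fix $\omega\in(0,\wc)$.
There are stable real rational functions $U_0,\dots,U_n$, with a common denominator of degree $2m$, such that
\begin{equation}\label{bezout}
\chi(s)=\sum_{i=0}^nU_i(s)s^i,\qquad U_n(\infty)=1,
\end{equation}
and $\|U_i\|_\infty\lesssim\ee^{nE(\omega)}$ for $i<n$, while $\|U_n\|_\infty\lesssim\omega^{-n}\ee^{nE(\omega)}$.
\end{lemma}

\begin{proof}
Put $M:=\ee^{nE(\omega)}\ge1$.
Write $\chi=q_0+s^\ell q$ with $\deg q_0<\ell$, so that $q$ is monic of degree $2m$.
The roots of $\chi$ have modulus one, so its $i$-th coefficient is at most $\binom ni$.
Hence the coefficients of $q_0$ are $\lesssim1$, and $|q(s)|\lesssim1$ for $|s|\le1/n$.
Using $q=(\chi-q_0)/s^\ell$ and \eqref{axis} for $|\nu|\ge1/n$, we get
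\begin{equation}\label{qaxis}
|q(j\nu)|\lesssim\max(1,|\nu|)^{2m}\qquad\text{for all }\nu\in\real .
\end{equation}
On the two circles of Lemma~\ref{lem:saddle}(b) we have $|q|\lesssim1+|p|$, and so $|qF|\lesssim M$.

We first interpolate $q$ at the nodes by a function of size $M$.
Let $\Pi$ be the sum of the principal parts of $qF$ at the nodes.
For $\omega<r<1$,
\[
\frac1{2\pi j}\oint_{|z|=r}\frac{q(z)F(z)}{s-z}\,dz=
\begin{cases}\Pi(s),&|s|>r,\\ \Pi(s)-q(s)F(s),&|s|<r.\end{cases}
\]
For each $s$, one of the radii $a$ and $a+2/n$ differs from $|s|$ by at least $1/n$.
Together with \eqref{qaxis}, this shows that $|\Pi|\lesssim M$ on the imaginary axis and on the unit circle.
The function $\Phi:=\Pi/F$ obeys the same bounds, and it equals $q$ at the nodes.

By \eqref{F}, $\Phi$ is strictly proper, and it has at most simple poles, located among the points $-\omega\mu_l$ and $1/(\omega\mu_l)$.
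Split it into strictly proper parts, $\Phi=\Phi_-+\Phi_+$, where $\Phi_-$ carries the first group of poles and $\Phi_+$ the second.
By Fact~\ref{fact:hankel}, $|\Phi_-|\lesssim M$ on $\re s\ge0$.
Therefore $|\Phi_+|\lesssim M$ on the imaginary axis and on the right half of the unit circle.
The maximum principle in $\re s\le0$ extends this bound to the left half of the circle.
As $\Phi_+$ is analytic on the closed unit disc, its Taylor coefficients satisfy $|c_i|\lesssim M$, uniformly in $i$.
The polynomial
\[
P(s):=\sum_{i=0}^{2m-1}s^i\sum_{h\ge0}c_{i+2mh}\,\omega^{2mh}
\]
thus has coefficients of modulus $\lesssim M$, and it equals $\Phi_+$ at the nodes.

Now set
\[
U_n:=\frac{q-P-\Phi_-}{s^{2m}-\omega^{2m}} .
\]
The numerator vanishes at the nodes, which are the only zeros of the denominator in $\re s\ge0$.
So $U_n$ is stable, its denominator divides $b(s/\omega)^2$, and $U_n(\infty)=1$.
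Since $|(j\nu)^{2m}-\omega^{2m}|=\nu^{2m}+\omega^{2m}$, \eqref{qaxis} gives $\|U_n\|_\infty\lesssim\omega^{-2m}M$.
Finally,
\[
\chi=q_0+s^\ell P+s^\ell\big(\Phi_--\omega^{2m}U_n\big)+s^nU_n .
\]
For $i<n$, let $U_i$ be the $i$-th coefficient of $q_0+s^\ell P$, with $\Phi_--\omega^{2m}U_n$ added when $i=\ell$.
All these functions are real because the nodes come in conjugate pairs or are real.
\end{proof}

\subsection{The gain from measurement errors}

Consider a plant $\dot x=Ax+Bu$ with measurement $y=x+e$.
A \emph{causal controller} maps signals $y$ to locally integrable signals $u$ in such a way that $u$ on $[0,t]$ depends only on $y$ on $[0,t]$.
It may be nonlinear, time-varying or adaptive.

\begin{definition}\label{def:iss}
A causal controller achieves ISS with gain $\gamma\in\mathcal K_\infty$ on a plant if there is $\beta\in\mathcal{KL}$ such that, for every initial state and every bounded piecewise continuous $e$, closed-loop solutions exist, extend to $[0,\infty)$ and satisfy
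\begin{equation}\label{iss}
|x(t)|\le\beta(|x(0)|,t)+\gamma(\|e\|_\infty)\qquad\text{for all }t\ge0 .
\end{equation}
The \emph{slope} of $\gamma$ is $\liminf_{r\to0}\gamma(r)/r$.
\end{definition}

Our lower bounds apply to the slope, so they cover nonlinear gains.
Our upper bounds are attained with linear gains.

\section{Data-based problem formulation}\label{sec:problem}

The data are generated by the chain of integrators
\begin{equation}\label{chain}
\dot x_i=x_{i+1}\quad(i<n),\qquad\dot x_n=u,
\end{equation}
which we write as $\dot x=A_\star x+B_\star u$.
Let $\phi:=(x,u)\in\real^{n+1}$.
As in \cite{source}, with regressors $Z(x)=x$ and $W(x)=1$, each data point consists of a value $\phi^i$ and a derivative $\dot x^i=[A_\star\ B_\star]\phi^i+d^i$, where it is known that $|d^i|^2\le\delta$.
The plants consistent with the data form the set
\[
\mathcal I:=\big\{[A\ B]:\ |\dot x^i-[A\ B]\phi^i|^2\le\delta\ \text{ for all }i\big\}.
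\]
The design in \cite{source} encloses $\mathcal I$ in a matrix ellipsoid
$\bar{\mathcal I}=\{(\bZ+\bA^{-1/2}\Upsilon)^\top:\|\Upsilon\|\le1\}$.
We measure the accuracy of the data with the balls $\mathcal B(\eta):=\{[A_\star\ B_\star]+\Delta:\|\Delta\|\le\eta\}$.

\begin{assumption}\label{ass}
One data set is given for each $n$.
There are $\rho\in(0,1/\kappa)$ and numbers $\eta_n^\pm>0$ with $(\eta_n^\pm)^{1/n}\to\rho$ such that
$\mathcal B(\eta_n^-)\subseteq\mathcal I\subseteq\bar{\mathcal I}\subseteq\mathcal B(\eta_n^+)$.
\end{assumption}

\begin{remark}\label{rem:data}
For an instance, let $\delta=\rho^{2n}$, let the $\phi^i$ be the $n+1$ coordinate vectors, and let the noise samples have norm at most $\sqrt\delta/2$.
Then $\mathcal I$ contains $\mathcal B(\sqrt\delta/2)$.
It is contained in the ball of radius $\sqrt{(n+1)\delta}$ around the model that fits the data exactly.
That ball is a matrix ellipsoid and lies in $\mathcal B(2\sqrt{(n+1)\delta})$.
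\end{remark}

The SOS program of \cite[Thm.~1]{source} searches for a number $\varepsilon>0$, polynomials $k(x)$, $V(x)$, $\lambda(x,e)$ with $k(0)=0$, and even polynomials $\alpha_1,\dots,\alpha_4$ that vanish at zero and have nonnegative coefficients with sum at least $\varepsilon$.
It requires that $V-\alpha_1(|x|)$, $\alpha_2(|x|)-V$ and $\lambda-\varepsilon$ be SOS and that, with $\phi=(x,k(x+e))$, the symmetric matrix
\begin{equation}\label{sos}
-\begin{bmatrix}
\alpha_3(|x|)-\alpha_4(|e|)+\nabla V^\top\bZ^\top\phi&\star&\star\\
\nabla V&-2\lambda I&\star\\
\lambda\bA^{-1/2}\phi&0&-2\lambda I
\end{bmatrix}
\end{equation}
be SOS.
Every solution gives a feedback $u=k(y)$ that achieves ISS on all plants in $\bar{\mathcal I}$.

To add memory to such a feedback, consider
\begin{equation}\label{smooth}
\dot z=h(z,y),\qquad u=k(z,y),\qquad z(0)=0,
\end{equation}
where $z$ has any finite dimension and $h$, $k$ are $C^1$ and vanish at the origin.
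We call \eqref{smooth} a \emph{smooth controller for $\mathcal I$ with gain $\gamma$} if, on every plant in $\mathcal I$, it achieves ISS with gain $\gamma$ and makes $(x,z)=0$ Lyapunov stable for $e=0$.
It is static if $z$ is absent.
We compare three quantities:
\begin{itemize}
\item $\gsta$, the infimum of the slope over static smooth controllers for $\mathcal I$;
\item $\gdyn$, the infimum of the slope over all smooth controllers for $\mathcal I$;
\item $\gmod$, the supremum over plants in $\mathcal I$ of the infimum of the slope over causal controllers that achieve ISS on that one plant.
\end{itemize}
The last is a model-based benchmark, since its controller may depend on the plant.
Clearly $\gmod\le\gdyn\le\gsta$, and no solution of the program has a gain on $\mathcal I$ with slope below $\gsta$.

\begin{problem}\label{prob}
Under Assumption~\ref{ass}, find the exponential growth rates of $\gmod$, $\gdyn$ and $\gsta$, and determine which of them a solution of the SOS program can attain.
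\end{problem}

\section{Main result: the least gain allowed by the data}\label{sec:main}

By Lemma~\ref{lem:E}, for each $\rho\in(0,1/\kappa)$ there is a unique $\omega_\rho\in(\rho,1)$ with
\begin{equation}\label{fixed}
\omega_\rho=\rho\,\ee^{E(\omega_\rho)} .
\end{equation}

\begin{theorem}[Optimal rates]\label{thm}
Under Assumption~\ref{ass}, and with $E$ given by \eqref{E},
\[
\lim_{n\to\infty}\frac{\ln\gmod}n=E(\rho),\qquad
\lim_{n\to\infty}\frac{\ln\gdyn}n=E(\omega_\rho),\qquad
\lim_{n\to\infty}\frac{\ln\gsta}n=\ln\kappa .
\]
These rates are attained by linear controllers, of order at most $n$ in the case of $\gdyn$.
For all large $n$, the SOS program has a solution with linear $k$, quadratic $V$ and constant $\lambda$ whose feedback has a linear gain $\kappa^{n+o(n)}$ on $\mathcal I$.
Finally,
\[
E(\omega_\rho)<\ln\kappa\iff\rho<\frac{\sqrt2-1}\kappa,\qquad\qquad
E(\rho)<\ln\kappa\iff\rho<\sqrt2-1 .
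\]
\end{theorem}

We first explain where the formulas come from.
Data of accuracy $\rho^n$ cannot exclude a plant with about $n/2$ unstable eigenvalues of modulus close to $\rho$.
A trajectory of such a plant can grow unseen inside the measurement error.
By the time it becomes visible, an overshoot by a factor $\ee^{nE(\rho)}$ can no longer be avoided.
A controller that does not know the plant has a further difficulty.
If its gain is $g$, a unit measurement error moves the state by $g$, and the model error turns this into an unknown disturbance of size $\rho^ng$.
Writing this size as $\omega^n$ and setting $g=\ee^{nE(\omega)}$ gives \eqref{fixed}.

Both $E(\rho)$ and $E(\omega_\rho)$ are asymptotic to $\frac4\pi\sqrt\rho$ as $\rho\to0$.
So, for small $\rho$, halving the exponent of the gain requires dividing $\rho$ by about four.
The static rate does not benefit from better data at all.
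It follows from a routine use of the Poisson formula and is included as the point of comparison.

\begin{proof}[Proof of Theorem~\ref{thm}]
The two equivalences follow from Lemma~\ref{lem:E}, since $\omega_\rho<\wc$ exactly when $\rho<\wc/\kappa$.
Steps 1--3 give the upper bounds and the claim on the program, and Steps 4--6 give the lower bounds.
Throughout, $n$ is large.

\medskip\noindent\emph{Step 1: a controller from the identity \eqref{bezout}.}
Let stable $U_0,\dots,U_n$, with a common denominator of degree at most $n$, satisfy \eqref{bezout}.
Suppose that $\|U_i\|_\infty\le M$ for $i<n$ and $\|U_n\|_\infty\le M'$, where $M'\ge M$.
Consider the controller
\begin{equation}\label{ctrl}
u=(1-U_n)u-\sum_{i=0}^{n-1}U_i\,y_{i+1},
\end{equation}
whose right-hand side is realized as one stable filter of order at most $n$.
It is well posed because $1-U_n$ is strictly proper.
Apply it to $\dot x=A_\star x+B_\star u+w$.
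Index $\phi=(x,u)$ from $0$ to $n$, so that $\phi_h=s^h\phi_0-\sum_{l=1}^hs^{h-l}w_l$.
Then \eqref{bezout} and \eqref{ctrl} give
\[
\chi\,\phi_0=-\sum_{i<n}U_i\,e_{i+1}+\sum_{l=1}^nw_l\sum_{i\ge l}U_is^{i-l}.
\]
Initial conditions add to the right-hand side only terms without poles in $\re s\ge0$.
As $\chi$ is Hurwitz and the filter is stable, the loop is exponentially stable.
The transfer function from $e_{i+1}$ to $\phi_h$ is $-s^hU_i/\chi$.
The one from $w_l$ to $\phi_h$ is
\[
\frac1\chi\sum_{i\ge l}U_is^{h+i-l}\quad\text{if }h<l,\qquad\qquad
-\frac1\chi\sum_{i<l}U_is^{h+i-l}\quad\text{if }h\ge l .
\]
All powers of $s$ in these expressions lie between $0$ and $n$.
By \eqref{axis} and Fact~\ref{fact:hankel}, the peak gain from $e$ to $\phi$ is $\lesssim M$, and the one from $w$ to $\phi$ is $\lesssim M'$.

A plant in $\mathcal B(\eta_n^+)$ corresponds to $w=\Delta\phi$ with $\|\Delta\|\le\eta_n^+$.
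If $\eta_n^+M'$ decays exponentially in $n$, the gain around this loop is eventually below $1/2$.
By the small-gain theorem, \eqref{ctrl} then stabilizes every such plant exponentially and achieves ISS with a linear gain $\lesssim M$.

\medskip\noindent\emph{Step 2: the three upper bounds.}
First let the $U_i$ be the coefficients of $\chi$, which are positive.
Then \eqref{ctrl} is a static feedback $u=K_0y$, and we may take $M=M'=\chi(1)$.
By \eqref{axis} and Fact~\ref{fact:poisson}, $\chi(1)\le16\kappa^n$.
Since $\rho\kappa<1$, Step~1 gives $\gsta\lesssim\kappa^n$.
This is also the required upper bound on $\gdyn$ when $\omega_\rho\ge\wc$, and on $\gmod$ when $\rho\ge\wc$.

Next let $\omega_\rho<\wc$.
Fix $\omega\in(\omega_\rho,\wc)$ and take the $U_i$ from Lemma~\ref{lem:bezout}.
By Lemma~\ref{lem:E}, $\rho<\omega\ee^{-E(\omega)}$, so $\eta_n^+\omega^{-n}\ee^{nE(\omega)}$ decays exponentially.
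Step~1 gives $\gdyn\lesssim\ee^{nE(\omega)}$, and $\omega$ can be taken arbitrarily close to $\omega_\rho$.

Finally let $\rho<\wc$, fix $\omega\in(\rho,\wc)$, and let the plant $[A_\star\ B_\star]+\Delta\in\mathcal I$ be known.
Apply $u=\hat u+\tilde u$, where
\[
\dot{\hat x}=A_\star\hat x+B_\star\hat u+\Delta\begin{bmatrix}y\\u\end{bmatrix},\qquad\hat u=K_0\hat x,\qquad\hat x(0)=0,
\]
and $\tilde u$ is generated by \eqref{ctrl}, with the $U_i$ of Lemma~\ref{lem:bezout} and with $(y-\hat x,\tilde u)$ in place of $(y,u)$.
The pair $\tilde\phi=(x-\hat x,\tilde u)$ obeys the loop of Step~1 with error $e$ and $w=-\Delta\,(e,0)$.
Since $\eta_n^+\le\omega^n$, from zero initial conditions we get $\|\tilde\phi\|_\infty\lesssim\ee^{nE(\omega)}\|e\|_\infty$.
The pair $\hat\phi=(\hat x,\hat u)$ obeys the static loop with no error and $w=\Delta(\hat\phi+\tilde\phi+(e,0))$.
The gain around that loop is below $1/2$, so it is stable and $\|\hat\phi\|_\infty\le\|\tilde\phi\|_\infty+\|e\|_\infty$.
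The whole system is a cascade of two exponentially stable linear systems, and $\phi=\hat\phi+\tilde\phi$.
Thus $\gmod\lesssim\ee^{nE(\omega)}$, and $\omega$ can be taken arbitrarily close to $\rho$.

\medskip\noindent\emph{Step 3: the feedback $K_0$ solves the program.}
For $u=K_0(x+e)$, the transfer matrix from $(e,w)$ to $\phi$ has norm less than some $\Gamma\lesssim\kappa^n$.
By the bounded real lemma \cite{zhou}, there is a positive definite quadratic form $V$ such that, for all $x$, $e$, $w$,
\[
\nabla V^\top([A_\star\ B_\star]\phi+w)\le-2|\phi|^2+2\Gamma^2(|e|^2+|w|^2).
\]
Put $\lambda:=8\Gamma^2$, $\alpha_3(r):=r^2$ and $\alpha_4(r):=2\Gamma^2r^2$.
The choice $w=\nabla V/(4\Gamma^2)$ gives
\begin{equation}\label{hji}
\nabla V^\top[A_\star\ B_\star]\phi+\lambda^{-1}|\nabla V|^2\le-2|\phi|^2+\alpha_4(|e|).
\end{equation}
The inclusion $\bar{\mathcal I}\subseteq\mathcal B(\eta_n^+)$ implies $\|\bZ^\top-[A_\star\ B_\star]\|\le\eta_n^+$ and $\|\bA^{-1/2}\|\le\eta_n^+$.
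Also, $\lambda(\eta_n^+)^2\le1$ because $\rho\kappa<1$.
By Young's inequality and \eqref{hji}, the quadratic form
\[
Q(x,e):=\alpha_3(|x|)-\alpha_4(|e|)+\nabla V^\top\bZ^\top\phi+\tfrac1{2\lambda}|\nabla V|^2+\tfrac\lambda2|\bA^{-1/2}\phi|^2
\]
satisfies $Q\le|x|^2-2|\phi|^2+\lambda(\eta_n^+)^2|\phi|^2\le0$.
So $-Q$ is SOS.
With the column vector $v:=(\nabla V,\lambda\bA^{-1/2}\phi)$, the matrix \eqref{sos} equals
$\operatorname{diag}(-Q,0)+\frac1{2\lambda}[v\ \ {-2\lambda I}]^\top[v\ \ {-2\lambda I}]$, which is SOS.
The remaining constraints hold with quadratic $\alpha_1$, $\alpha_2$ and a small $\varepsilon$.

\medskip\noindent\emph{Step 4: the lower bound on $\gmod$.}
Fix $\omega<\min(\rho,\wc)$.
Since $\omega^{2m}\le\eta_n^-$, the plant
\begin{equation}\label{bad}
\dot x_i=x_{i+1}\quad(i<n),\qquad\dot x_n=\omega^{2m}x_{\ell+1}+u
\end{equation}
belongs to $\mathcal I$.
Define the real function $f(t):=L(s\mapsto\ee^{st})$ and the vector $\xi:=n^{-1/2}(f,\dot f,\dots,f^{(n-1)})$.
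By Lemma~\ref{lem:saddle}(a), $f^{(2m)}=\omega^{2m}f$, and $|f^{(i)}(t)|\le1$ for all $i$ and all $t\le0$.
So $\xi$ solves \eqref{bad} with $u=0$, and $|\xi(t)|\le1$ for $t\le0$.
Moreover, $(p(D)f)(0)=L(p)$, and $\xi(t)\to0$ as $t\to-\infty$ because the nodes have positive real part.

Let a causal controller achieve ISS with gain $\gamma$ on \eqref{bad}.
By \eqref{iss} with $x(0)=0$ and $e=0$, its response to $y=0$ is $u=0$.
Given $r,T>0$, take $x(0)=r\xi(-T)$, and let $e(t)=-r\xi(t-T)$ on $[0,T]$ and $e(t)=0$ afterwards.
Then $x(t)=r\xi(t-T)$ is a closed-loop solution on $[0,T]$, because it produces $y=0$.
Its extension to $[0,\infty)$ satisfies $|x(t)|\le\beta(r|\xi(-T)|,0)+\gamma(r)$.
Lemma~\ref{lem:slab}, applied to $x_1(T+\cdot)$, yields
\[
n^{-1/2}\,r\,|L(p)|\le2n\big(\beta(r|\xi(-T)|,0)+\gamma(r)\big).
\]
Letting $T\to\infty$, we obtain $\gamma(r)\ge\frac12n^{-3/2}|L(p)|\,r$ for every $r>0$.
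By Lemma~\ref{lem:saddle}(c), $\ee^{nE(\omega)}\lesssim\gmod$.
As $\omega$ tends to $\min(\rho,\wc)$, $E(\omega)$ tends to $E(\rho)$.

\medskip\noindent\emph{Step 5: the lower bound on $\gdyn$.}
Take a smooth controller for $\mathcal I$ whose gain has finite slope $g$.
Let $u=\sum_{i=1}^nK_i(s)y_i$ be its linearization, and put
\[
H:=\Big(s^n-\sum_{i=1}^nK_is^{i-1}\Big)^{-1},\qquad T_i:=HK_i .
\]
These are well defined because the $K_i$ are proper, and
\begin{equation}\label{ST}
s^nH-\sum_{i=1}^ns^{i-1}T_i=1 .
\end{equation}
We bound $T_i$ by means of the gain, and $H$ by means of the size of $\mathcal I$.

Drive the loop with the plant \eqref{chain} from the origin by an error $re$, where $\|e\|_\infty\le1$.
As $r\to0$, $x/r$ converges on bounded time intervals to the response of the linearized loop.
So the linearized map from $e$ to $x$ has peak gain at most $g$.
Its entries from $e_i$ to $x_1$ and to $x_n$ are $T_i$ and $s^{n-1}T_i$.
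These are therefore stable, and
\begin{equation}\label{Tbound}
|T_i(j\nu)|\max(1,|\nu|)^{n-1}\le g .
\end{equation}
By \eqref{axis} and the maximum principle, $|pT_i|\le2g$ on $\re s\ge0$.

Now let $i\in\{0,n-2\}$ and $\theta\in\real^2$ with $|\theta|\le\eta_n^-$.
Adding $\theta_1x_{i+1}+\theta_2x_{i+2}$ to the last equation of \eqref{chain} gives a plant in $\mathcal I$.
If $s$ is not an eigenvalue of the linearized controller and
\begin{equation}\label{root}
\theta_1s^i+\theta_2s^{i+1}=1/H(s),
\end{equation}
then $s$ is an eigenvalue of the linearized loop with that plant.
By Lyapunov stability, this cannot happen for $\re s>0$.
Let $\nu>0$ be such that $j\nu$ is not an eigenvalue of the linearized controller.
At $s=j\nu$, the left-hand side of \eqref{root} is a real-linear bijection from $\real^2$ to $\mathbb C$ with least singular value $\min(\nu^i,\nu^{i+1})$.
If $|1/H(j\nu)|<\eta_n^-\min(\nu^i,\nu^{i+1})$, then by continuity \eqref{root} would have a solution with $|\theta|<\eta_n^-$ at a point slightly to the right of $j\nu$.
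As this is excluded,
\[
|H(j\nu)|\le\frac1{\eta_n^-\,\nu}\quad(\nu\le1),\qquad\qquad|H(j\nu)|\le\frac1{\eta_n^-\,\nu^{n-2}}\quad(\nu\ge1).
\]
Since $2m\le n-3$, it follows that $|spH|\le2/\eta_n^-$ at all but finitely many points of the imaginary axis.
Hence the rational function $spH$ is proper and has no pole on that axis.
By \eqref{ST}, it has no pole in $\re s>0$.
So $|spH|\le2/\eta_n^-$ on $\re s\ge0$.

Fix $\omega<\min(\omega_\rho,\wc)$.
Multiply \eqref{ST} by $p$ and apply $L$.
By Lemma~\ref{lem:saddle}(a), $L(s^npH)=\omega^{2m}L(s^{\ell-1}\cdot spH)$, and therefore
\begin{equation}\label{key}
|L(p)|\le\frac{2\omega^{2m}}{\eta_n^-}+2ng .
\end{equation}
By Lemma~\ref{lem:E}, $\omega/\rho<\ee^{E(\omega)}$.
In view of Lemma~\ref{lem:saddle}(c), the first term on the right of \eqref{key} is exponentially smaller than $|L(p)|$.
Thus $\ee^{nE(\omega)}\lesssim\gdyn$.
As $\omega$ tends to $\min(\omega_\rho,\wc)$, $E(\omega)$ tends to $E(\omega_\rho)$.

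\medskip\noindent\emph{Step 6: the lower bound on $\gsta$.}
If the controller in Step~5 is static, the $K_i$ are constants and $\chi_K:=1/H$ is the characteristic polynomial of the linearized loop.
It is Hurwitz, because the loop with $[A_\star+\eta_n^-I\ \ B_\star]\in\mathcal I$ is Lyapunov stable.
So its coefficients are positive, and $\Sigma:=\sum_i|K_i|=\chi_K(1)-1>0$.
Summing \eqref{Tbound} over $i$ gives
\begin{equation}\label{static}
\Sigma\max(1,|\nu|)^{n-1}\le ng\,|\chi_K(j\nu)| .
\end{equation}
By Fact~\ref{fact:poisson}, $\Sigma\kappa^{n-1}\le ng(1+\Sigma)$.
If $\Sigma\ge1$, this gives $g\ge\kappa^{n-1}/(2n)$.
If $\Sigma<1$, let $s_1,\dots,s_n$ be the roots of $\chi_K$, and let $\tau:=\chi_K(0)^{1/n}$ be the geometric mean of their moduli.
Then
\[
1+\Sigma=\prod_i|1-s_i|\ge\prod_i(1+|s_i|^2)^{1/2}\ge(1+\tau^2)^{n/2}\ge1+\tfrac n2\tau^2 .
\]
So $\chi_K(0)\le(2\Sigma/n)^{n/2}\le\Sigma(2/n)^{n/2}$, and \eqref{static} at $\nu=0$ gives $g\ge(n/2)^{n/2}/n$.
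In both cases $\kappa^n\lesssim g$, which completes the proof.
\end{proof}

\begin{remark}
Steps 5 and 6 use the gain only to show that the $T_i$ are stable and satisfy \eqref{Tbound}.
The same conclusions follow from a dissipation inequality $\dot V\le-|x|^2+g^2|e|^2$ with $V\ge0$ and $V(0)=0$, since it bounds the $L_2$ gain of the linearized loop by $g$.
The lower bounds on $\gdyn$ and $\gsta$ thus also apply to quadratic comparison functions $\alpha_3(r)=r^2$ and $\alpha_4(r)=g^2r^2$.
The triggering rule of \cite{tabuada,source} built from these functions samples before $|e|$ reaches $|x|/g$, so its relative threshold is exponentially small in $n$.
\end{remark}

\section{Numerical example}\label{sec:example}

The table evaluates \eqref{E} from the series for $\psi$.
Its last column is the base of the optimal gain.
That base applies to $\gmod$ when $\rho$ equals the first column, and to $\gdyn$ when $\rho$ equals the second.

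\begin{center}
\begin{tabular}{ccc}
\hline
$\omega$ & $\omega\,\ee^{-E(\omega)}$ & $\ee^{E(\omega)}$\\
\hline
$0.01$ & $0.0088$ & $1.135$\\
$0.1$ & $0.069$ & $1.459$\\
$0.2$ & $0.122$ & $1.643$\\
$0.3$ & $0.171$ & $1.750$\\
$\sqrt2-1$ & $0.231$ & $1.792$\\
\hline
\end{tabular}
\end{center}

Consider the experiment of Remark~\ref{rem:data}, and ignore subexponential factors.
For $\sqrt\delta=2^{-n}$, the program reaches the gain $1.792^n$, and there is a consistent plant on which no causal controller does better.
For $\sqrt\delta=4^{-n}$, every consistent plant admits an exponentially smaller gain, but no single smooth controller provides it for all of them.
For $\sqrt\delta=\rho^n$ with $\rho\approx0.069$, the controller \eqref{ctrl} reaches about $1.46^n$, while the best solution of the program remains at $1.792^n$.

\section{Conclusion}

For integrator chains and data of accuracy $\rho^{n+o(n)}$ with $0<\rho<1/\kappa$, we found the exponential rate of the least gain from measurement errors, both for smooth controllers designed from the data and for causal controllers that know the plant.
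In rate, the static design of \cite{source} is optimal among the former exactly when $\rho\ge(\sqrt2-1)/\kappa$, and it matches the latter exactly when $\rho\ge\sqrt2-1$.
For an arbitrary causal controller designed from the data, such as an adaptive one, Theorem~\ref{thm} places the optimal exponent between $E(\rho)$ and $E(\omega_\rho)$.
Its value for $\rho<\sqrt2-1$ remains open.

\end{document}
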